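# CAN CHECKPOINTS ALONE MATCH JOINT TRAINING? MODEL MERGING FROM BROKEN CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To resolve conflicts between experts, a merge must know how much each input matters to each task. In linear regression, a final checkpoint does not determine this. We prove that in wide ReLU networks fine-tuned by SGD it does. Each neuron carries a quantity that gradient flow conserves and SGD changes slightly. Consider a block of $h$ neurons, with $D$ weights each, that stays near a Gaussian-like ensemble. Once $h\ge\widetilde O(D/\varepsilon^2)$, these $h$ changes determine the entire $hD\times hD$ empirical Fisher matrix of the run, up to $\varepsilon$ times its trace. This holds for arbitrary data, losses and run lengths. For deep regression networks in the kernel regime with noisy labels, we deduce that checkpoint-only merging matches joint training to any prescribed accuracy. The tasks may overlap and conflict arbitrarily, and the required width is nearly linear in the dimension and independent of the sample size. For the linearization of the same network, every merging rule loses a constant.

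## 1 Introduction

Model merging builds one network from experts that were fine-tuned separately. Its natural benchmark is joint training on all of their data. Where two experts disagree, joint training favors the task that visits the disputed inputs more often. Fisher merging and RegMean obtain such weights from task data (Matena & Raffel, 2022; Jin et al., 2023). A data-free method must infer them from the checkpoints.

Anonymous (2027) identified an obstacle. In linear regression with an unknown label map, a checkpoint is compatible with every positive-definite normalized covariance on the directions it updates. They also showed that the Gram matrix of a stochastic update need not concentrate, however many examples contribute to it. Their method therefore weights all retained directions equally.

This raises a question about the networks that are actually merged: *does a nonlinear checkpoint contain enough information to match joint training?* We show that it can. The information lies in a second-order effect that linear and linearized models lack.

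A ReLU neuron computes the same function if its incoming weights are multiplied, and its outgoing weights divided, by a positive number. Gradient flow therefore conserves the difference between their squared norms, called the neuron's *charge*. An SGD step changes the charge by a quadratic function of the gradient. Gradients of opposite sign cancel in the task vector, but their contributions to the charge add. The final checkpoint thus holds one measurement of the training distribution per neuron. We prove that these measurements can be inverted.

Our contributions are:

- We prove that the charges of a ReLU block determine its full empirical Fisher matrix and its gradient-weighted input distribution (Theorem 1). The covariance rate is optimal, up to logarithms, for this number of linear measurements.
- We prove that checkpoint-only merging of deep ReLU networks approaches the joint-training optimum, with no assumption on how the tasks relate (Theorem 2). For every fixed accuracy, the merge takes polynomial time.
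- We prove that no rule achieves this for the linearization of the same network, at any width (Proposition 3).

## 2 Related Work

**Information used by merging.** Task arithmetic and WUDI work from task vectors (Ilharco et al., 2023; Cheng et al., 2025). ACE-Merging and ACTMat estimate input covariances from their Gram matrices (Xu et al., 2026; Abdel Hameed et al., 2026). The former rests on an identity in expectation. The latter's bound contains a cross-term error that is assessed empirically. Li et al. (2025) obtain a diagonal Fisher estimate from saved optimizer state, and Merge++ synthesizes inputs by inverting the experts (Pola & Balasubramanian, 2026). We use only weights and prove a vanishing gap to joint training. Dataset reconstruction (Haim et al., 2022; Shen et al., 2026) seeks individual examples, whereas our results allow arbitrarily more examples than parameters.

**Conservation laws.** Du et al. (2018) established conservation of the charge. Kunin et al. (2021) studied how finite steps break such laws, and Ziyin et al. (2024) expressed the drift through the gradient covariance. Identity (2) below belongs to this line and is not new. Those works predict the drift from the gradient statistics. We solve the inverse problem.

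**Kernels and sketches.** Fitting a measure to random moments is the principle of compressive learning (Gribonval et al., 2021). Here SGD itself produces the sketch. We use the arc-cosine kernels (Cho & Saul, 2009), the neural tangent kernel (Jacot et al., 2018), and a coefficient estimate of Chen & Xu (2021). Other borrowed techniques are credited where they appear.

## 3 What Does a ReLU Checkpoint Identify?

### 3.1 The charge defects

A ReLU block with weights $\theta=(w_j,a_j)_{j\le h}$ maps $x$ to $\sum_j a_j(w_j\cdot x)_+\in\mathbb R^{d'}$. Its inputs are normalized and carry a bias coordinate:
$$\mathcal X=\{(s,1)/\sqrt2:\ s\in\mathbb R^d,\ \|s\|=1\}.$$
Each neuron has $D=d+1+d'$ weights. The block may sit inside any network, whose other parameters may be trained in any way.

Suppose that SGD step $t$ evaluates the block on one input $x_t$. Write the loss gradient with respect to the block output as $\lambda_te_t$, with $\|e_t\|=1$, and put $z_t=(x_t,e_t)$. The step is $\theta^{t+1}=\theta^t-\eta_t\lambda_t\,g(\theta^t,z_t)$, where
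$$g(\theta,z)=\big(\mathbf 1\{w_j\cdot x>0\}(a_j\cdot e)\,x,\ (w_j\cdot x)_+\,e\big)_{j\le h}.$$
With $\nu_t=\eta_t^2\lambda_t^2$, the *training measure* and the accumulated *empirical Fisher matrix* are
$$\nu=\sum_{t<T}\nu_t\delta_{z_t},\qquad F=\sum_{t<T}\nu_t\,g(\theta^t,z_t)g(\theta^t,z_t)^\top. \tag{1}$$

Let $q_j$ be the change in $\|w_j\|^2-\|a_j\|^2$ between the pretrained and final checkpoints. When the squares are expanded at each step, the terms linear in $\eta_t$ cancel. Hence
$$q_j=\sum_{t<T}\nu_t\,\psi_{z_t}(\theta^t_j),\qquad \psi_z(w,a)=\mathbf 1\{w\cdot x>0\}\big[(a\cdot e)^2-(w\cdot x)^2\big]. \tag{2}$$

For a finitely supported nonnegative measure $\nu'$, define
$$\operatorname{res}(\nu')=\frac1h\sum_j\Big|q_j-\int\psi_z(\theta_j^0)\,d\nu'(z)\Big|.$$
A *fitted measure* is any $\hat\nu$ with $\operatorname{res}(\hat\nu)\le\inf\operatorname{res}+\operatorname{res}(0)/h$. Finding one is a convex problem that uses only the two checkpoints. By Carathéodory's theorem, $h$ atoms suffice.

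### 3.2 Identification of the Fisher matrix

Write $|\xi|$ for the total variation of a signed measure, and $K[\xi]=\iint K\,d\xi\,d\xi$ for a kernel $K$. With $\rho=\langle x,x'\rangle$, let
$$k_0(\rho)=\frac14+\frac{\arcsin\rho}{2\pi}.$$
Then $k_0[\hat\nu-\nu]^{1/2}$ is the maximum mean discrepancy between the input marginals of $\hat\nu$ and $\nu$.

**Theorem 1 (Checkpoint identification).** *Fix $\kappa\in(0,1]$. There are $c,C>0$, depending only on $\kappa$, with the following property. Let*
$$0<\alpha\le c,\qquad h\ge D\log^3h/\alpha,\qquad \varepsilon=\sqrt\alpha\log(1/\alpha).$$
*Draw reference neurons $\theta_1^\circ,\dots,\theta_h^\circ$ independently from a law whose density relative to $N(0,I_D)$ lies in $[\kappa,1/\kappa]$. Call block weights admissible if their incoming and outgoing matrices are each within $\alpha^{3/2}\sqrt h$ of the reference in operator norm.*

*With probability at least $1-C/h$, the following holds simultaneously for all $T$, all admissible $\theta^0,\dots,\theta^{T-1}$, all $z_t$ and all $\nu_t\ge0$. If (2) holds up to errors of mean absolute value at most $\alpha|\nu|$, then every fitted measure satisfies:*

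***(a) Fisher matrix.***
$$\Big\|\int g(\theta^0,z)g(\theta^0,z)^\top d\hat\nu-F\Big\|_F\le C\varepsilon\operatorname{tr}F.$$

***(b) Input distribution and covariance.***
$$k_0[\hat\nu-\nu]^{1/2}+\Big\|\int xx^\top d(\hat\nu-\nu)\Big\|_F\le C\varepsilon|\nu|.$$

The reference matrices have operator norm of order $\sqrt h$. Pretraining and fine-tuning may therefore change them by a small constant fraction. The examples, labels and step sizes may depend on the weights, and the estimator knows none of them. Appendix A gives the proof.

### 3.3 Why one number per neuron suffices

For a standard Gaussian neuron, $w\cdot x$ and $a\cdot e$ are independent standard normals. Integrating out the other coordinates gives
$$\mathbb E\big[\psi_z\,(I-ww^\top)\big]=xx^\top,\qquad \mathbb E\big[\psi_z\,(aa^\top-I)\big]=ee^\top. \tag{3}$$
Thus the charges measure the relative importance of input directions directly.

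The Fisher matrix requires more, because its entries are products of two gradient features. The key fact is that the kernel $\mathbb E\,\psi_z\psi_{z'}$ dominates the *square* of the tangent kernel, with a constant independent of dimension. The jump of $\psi_z$ at $w\cdot x=0$ supplies the high frequencies needed for this. Measures with similar charges must therefore have similar Fisher matrices.

## 4 Fusion Guided by Recovered Measures

### 4.1 Networks and tasks

Fix a depth $L\ge1$, hidden widths $h=n_1\ge n_2\ge\dots\ge n_L$, and output dimension $n_{L+1}=m$. For $\theta=(W^1,\dots,W^{L+1})$, put
$$x^0=x\in\mathcal X,\qquad u^l=W^lx^{l-1},\qquad x^l=\sqrt{2/n_l}\,(u^l)_+,\qquad f_\theta(x)=u^{L+1}.$$
Let $J_\theta(x)$ be the parameter Jacobian computed by backpropagation, with ReLU derivative zero at zero. Let $\mathcal B_R$ be the Euclidean ball of radius $R\ge1$ about the pretrained weights $\theta_0$.

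A task has an arbitrary input law $\mu$ on $\mathcal X$ and labels $y=f_{\theta^\star}(x)+\zeta$, where
$$\theta^\star\in\mathcal B_R,\qquad \mathbb E[\zeta\mid x]=0,\qquad \mathbb E[\|\zeta\|^2\mid x]=\sigma^2>0,\qquad \mathbb E[\|\zeta\|^4\mid x]\le1.$$
Its excess risk is $\mathcal L(\theta)=\int\|f_\theta-f_{\theta^\star}\|^2d\mu$.

The expert $\theta_T$ results from $T$ SGD steps on all layers, with step size $\eta=\tau/T$. Each step averages the gradient of $\frac12\|f_\theta(x)-y\|^2$ over $b$ fresh examples.

### 4.2 Matching joint training

Fit a measure to the charge defects of the first hidden layer, using only $W^1$ and $W^2$. Normalize its input marginal to a probability measure $\hat\mu$, and define
$$\hat H=\int J_{\theta_0}^\top J_{\theta_0}\,d\hat\mu,\qquad \hat{\mathcal L}(\theta)=(\theta-\theta_T)^\top\hat H(\theta-\theta_T).$$

**Theorem 2 (Checkpoint-only merging matches joint training).** *There are $c,C_1,C>0$, depending only on $L$, with the following property. Suppose that $\alpha=C_1bR^2/(\sigma^2\tau)\le c$ and*
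$$n_L\ge\tau^{24}(d+m+R^2)\log h,\qquad h\ge\tau(d+n_2)\log^3h. \tag{4}$$
*Put $\varepsilon=\sqrt\alpha\log(1/\alpha)$. With probability at least $1-C/n_L$ over standard Gaussian weights $\theta^\circ$, the following holds for every $\theta_0$ whose matrices are within $\tau^{-8}\sqrt{n_L}$ of those of $\theta^\circ$ in operator norm.*

***(a) Risk identification.*** *For every task, with probability at least $1-Ch\tau^5/T$ over its examples,*
$$\sup_{\theta\in\mathcal B_R}|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|\le CR^2\varepsilon.$$

***(b) Fusion.*** *For any $K$ tasks and probability weights $\pi_i$, let $\hat\theta$ minimize $\sum_i\pi_i\hat{\mathcal L}_i$ over $\mathcal B_R$. With probability at least $1-CKh\tau^5/T$,*
$$\sum_i\pi_i\mathcal L_i(\hat\theta)\le\min_{\theta\in\mathcal B_R}\sum_i\pi_i\mathcal L_i(\theta)+2CR^2\varepsilon.$$

The benchmark is the best nonlinear network in $\mathcal B_R$, chosen with full knowledge of every task. Each task has its own $\mu_i$ and $\theta_i^\star$. Part (a) gives the same guarantee for the worst-task objective.

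Any accuracy is reached by taking $\tau$ large. Condition (4) then asks for widths nearly linear in $d+m$, and it involves neither $T$ nor $K$. We have not optimized the powers of $\tau$. Appendix B gives the proof.

### 4.3 Computing the fused update

With task vectors $\Delta_i$, the merge is
$$\hat\theta=\theta_0+\Big(\sum_i\pi_i\hat H_i+\lambda I\Big)^\dagger\sum_i\pi_i\hat H_i\Delta_i,$$
where $\lambda\ge0$ is the smallest value that places $\hat\theta$ in $\mathcal B_R$. The remaining cost is the fit, which ranges over a continuum of atoms. Equation (3) reduces it to a small subspace.

**Proposition 1 (Polynomial-time recovery).** *In Theorem 1, let $\kappa=1$ and let $\alpha$ be below a small absolute constant. Obtain $\tilde q$ by zeroing the $\lceil\alpha h\rceil$ entries of $q$ of largest magnitude. With probability at least $1-C/h$, uniformly over the same runs,*
$$\Big\|\frac1h\sum_j\tilde q_j\big(I-w_j^0w_j^{0\top}\big)-\int xx^\top d\nu\Big\|_2\le C\sqrt\alpha\log^2(1/\alpha)\,|\nu|. \tag{5}$$
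*Two eigendecompositions and a linear program of size $\operatorname{poly}(h)\,e^{C/\sqrt\alpha}$ then give a measure satisfying Theorem 1(a,b) with $\varepsilon=\alpha^{1/33}$. Theorem 2 holds for this measure with the same $\varepsilon$.*

Appendix C gives the construction.

## 5 Limits of Identification

We first ask whether the charges are used efficiently. When the weights stay close to the reference, Theorem 1(b) gives covariance error $\widetilde O(\sqrt{D/h})$. For $d'=O(d)$, no choice of $h$ linear measurements does substantially better.

**Proposition 2 (Optimal measurement rate).** *Let $2\le d\le h$ and $h\log h\le cd^2$. For any $h$ real functions on $\mathcal X$, there are finitely supported probability measures $\mu,\mu'$ that give each function the same integral, while*
$$\Big\|\int xx^\top d(\mu-\mu')\Big\|_F\ge c\sqrt{\frac{d}{h\log h}}.$$

We next ask whether nonlinearity in the parameters is needed. The linearized network $f_{\theta_0}+J_{\theta_0}(\theta-\theta_0)$ has been proposed as a basis for merging (Ortiz-Jimenez et al., 2023). Under (4), its predictions on $\mathcal B_R$ are close to those of the true network.

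**Proposition 3 (Linearization restores the information boundary).** *In the setting of Theorem 2, take $m=b=1$, $R\ge2$, $T\ge C\tau$ and $N(0,1/4)$ label noise. Replace the network by its linearization, both as teacher and as learner. For every checkpoint-only merging rule, there are two equally weighted tasks on which its expected risk exceeds the joint optimum by at least $1/1200$.*

Appendix D proves both propositions. Label noise also cannot simply be dropped from Theorem 2. If $\theta^\star=\theta_0$ and $\zeta=0$, the weights never move, whatever $\mu$ is.

## 6 Conclusion

The information boundary of linear regression does not extend to wide ReLU networks trained by SGD. Their broken conservation laws record the Fisher matrix, and this record suffices to match joint training. Our guarantees cover plain SGD near a Gaussian-like ensemble. The merging theorem also requires squared loss, constant noise variance and the kernel regime. We make no claim about adaptive optimizers or performance at practical widths.

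**Appendix Contents.** Appendices A and B prove Theorems 1 and 2. Appendix C gives the algorithm, and Appendix D proves the lower bounds. The constants $c,C$ may change from line to line.

## A Proofs for Checkpoint Identification

Here $\mathbb E$ denotes expectation over a standard Gaussian neuron. We write $K\preceq K'$ when $K'-K$ is a positive semidefinite kernel. The arc-cosine kernels are
$$k_0=\mathbb E\,\mathbf 1\{w\cdot x>0,\ w\cdot x'>0\},\qquad k_1=\mathbb E(w\cdot x)_+(w\cdot x')_+.$$
As functions of $\rho$, they satisfy $k_1'=k_0$ and $k_1(0)=1/(2\pi)$. Their Maclaurin coefficients are nonnegative and $O(i^{-3/2})$. In particular, $k_0\succeq1/4$.

### A.1 Dimension-free kernel inequalities

**Lemma A.1 (Charge kernel).** *Let $\Psi(z,z')=\mathbb E\,\psi_z\psi_{z'}$.*

*(a) We have $\Psi\succeq(2\langle e,e'\rangle^2+\frac12)k_0$ and $\Psi\succeq\rho^2/2$. Moreover, $\Psi$ is a $\frac12$-Hölder function of $(\rho,\langle e,e'\rangle)$ with an absolute constant.*

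*(b) If $K=\sum_iK_i\rho^i$ with $0\le K_i\le A(i+1)^{-3/2}$, then $K^2\preceq CA^2k_0$ on $\mathcal X$, with $C$ absolute.*

*Proof.* (a) Put $G(p)=\mathbf 1\{p>0\}(1-p^2)$, so that
$$\psi_z=\mathbf 1\{w\cdot x>0\}\big((a\cdot e)^2-1\big)+G(w\cdot x).$$
The first term has mean zero given $w$. Hence $\Psi=2\langle e,e'\rangle^2k_0+K_G$, where $K_G=\sum_i\hat G_i^2\rho^i$ and the $\hat G_i$ are the normalized Hermite coefficients of $G$.

Let $\gamma$ be the normal density and $I_{j,i}=\int_0^\infty\mathrm{He}_j\mathrm{He}_i\,\gamma$. Integrating by parts with $(\gamma\mathrm{He}_i')'=-i\gamma\mathrm{He}_i$ gives
$$iI_{0,i}=\gamma(0)\mathrm{He}_i'(0)=-(i-2)I_{2,i}.$$
For odd $i$, the coefficient $\hat G_i$ is therefore $i/(i-2)$ times the corresponding coefficient of $\mathbf 1\{p>0\}$. This factor has absolute value in $[1,3]$. The even part of $G$ is $-\mathrm{He}_2/2$. It follows that
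$$K_G\succeq(k_0-\tfrac14)+\rho^2/2.$$
On $\mathcal X$ we have $\rho=(1+r)/2$ with $r=\langle s,s'\rangle$, so $\rho^2\succeq1/4$. Thus $K_G\succeq k_0-\frac18\succeq k_0/2$. Coefficient decay $O(i^{-3/2})$ gives the Hölder bound.

(b) Since $\sum_{i\ge n}\binom in2^{-i}=2$, the coefficient of $r^n$ in $K$ is at most $2A(n+1)^{-3/2}$. Splitting the convolution at $n/2$ bounds the coefficient of $r^n$ in $K^2$ by $CA^2(n+1)^{-3/2}$.

Every coefficient of $k_0$ in $r$ is strictly positive, because its series in $\rho$ has nonnegative coefficients and does not terminate. Also,
$$\frac{d}{dr}k_0\Big(\frac{1+r}2\Big)=\frac1{2\pi}(1-r)^{-1/2}(3+r)^{-1/2}.$$
The last factor is analytic for $|r|<3$. By Darboux's method, the $n$th coefficient of this derivative is asymptotic to $(4\pi)^{-1}(\pi n)^{-1/2}$. The coefficients of $k_0$ are thus at least $c(n+1)^{-3/2}$. Each $r^n$ is a positive semidefinite kernel, which proves (b). □

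### A.2 Uniform transfer to finitely many neurons

Let $P$ be the reference law and $P_h$ its empirical law. Put $\ell=\log(1/\alpha)$ and $\Lambda=2\sqrt\ell$. Besides $\psi_z$, consider
$$\phi^1_z=\mathbf 1\{w\cdot x>0\}(a\cdot e),\qquad \phi^2_z=(w\cdot x)_+.$$
A bar denotes multiplication by $\mathbf 1\{|w\cdot x|\le\Lambda,\ |a\cdot e|\le\Lambda\}$. All three clipped features are bounded by $4\ell$. Define
$$\bar g(z)=\big(\bar\phi^1_z(\theta_j^\circ)\,x,\ \bar\phi^2_z(\theta_j^\circ)\,e\big)_{j\le h}.$$

We use two standard facts. First, $M$ polynomials of degree at most four in $p$ variables realize at most $(CM)^p$ sign vectors (Pollack & Roy, 1993).

Second, suppose a class of sets cuts at most $\Pi$ subsets from any $2h$ points. With probability at least $1-\delta$, all its members satisfy
$$|P(E)-P_h(E)|\le C\sqrt{\max\{P(E),P_h(E)\}\log(8\Pi/\delta)/h} \tag{6}$$
(Boucheron et al., 2005, Theorem 5.1). Each of $P(E)$ and $P_h(E)$ is then at most twice the other plus $C\log(8\Pi/\delta)/h$.

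**Lemma A.2 (Uniform sampling).** *With probability at least $1-C/h$:*

*(a) For $\phi\in\{\psi,\phi^1,\phi^2\}$ and every finitely supported signed $\xi$, each of*
$$P_h\Big(\int\bar\phi_z\,d\xi\Big)^2\qquad\text{and}\qquad\mathbb E\Big(\int\phi_z\,d\xi\Big)^2$$
*is at most $C$ times the other plus $C\varepsilon^2|\xi|^2$.*

*(b) For every admissible $\theta$ and every $z$,*
$$\sum_j|\psi_z(\theta_j)-\bar\psi_z(\theta_j^\circ)|+\|g(\theta,z)-\bar g(z)\|^2\le C\alpha\ell h,\qquad \|g(\theta,z)\|^2\le Ch.$$

*Proof.* (a) We apply Maurey's sampling argument (Pisier, 1981) at several scales. Srebro et al. (2010) prove a related one-sided bound.

Normalize $|\xi|=1$ and put $f=(4\ell)^{-1}\int\bar\phi_zd\xi$. Fix a dyadic level $u\in[h^{-1/2},1]$ and let $M=\lceil Cu^{-2}\log h\rceil$. Sample $M$ atoms from the variation measure of $\xi$, and let $f_M$ average their signed features $\pm\bar\phi_z/(4\ell)$. By Hoeffding's inequality and Fubini's theorem, some realization satisfies
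$$(P+P_h)\{|f-f_M|>u/4\}\le1/h.$$

Consider all possible sets $\{|f_M|>3u/4\}$. They have $MD$ real parameters and $M$ signs. On $2h$ points, the indicators inside $f_M$ are determined by $O(Mh)$ affine functions of the parameters. Once these indicators and the signs are fixed, membership is determined by $O(h)$ polynomials of degree at most two. Hence $\log\Pi\le CMD\log h$.

Applying (6) with $\delta=h^{-2}$ at each level gives
$$P\{|f|>u\}\le2P_h\{|f|>u/2\}+\frac{CD\log^2h}{u^2h},$$
and the same bound with $P$ and $P_h$ exchanged. Multiply by $u^2$ and sum over the levels. Each of $Pf^2$ and $P_hf^2$ is then at most $C$ times the other plus $CD\log^3h/h\le C\alpha$.

Now undo the scaling by $4\ell$ and use the density bounds to pass between $P$ and $\mathbb E$. Clipping occurs with Gaussian probability at most $4\alpha^2$, so it changes each feature by at most $C\sqrt\alpha$ in $L^2$. This proves (a).

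(b) Write $p_j=w_j^\circ\cdot x$ and $r_j=a_j^\circ\cdot e$. By (6), simultaneously for all unit $x,e$, at most $C\alpha h$ indices have $|p_j|\le\alpha$, $|p_j|>\Lambda$ or $|r_j|>\Lambda$.

We also have, for all unit $x,e$ and all nonempty index sets $S$,
$$\sum_{j\in S}(p_j^2+r_j^2)\le C\big(D+|S|\log(3h/|S|)+\log h\big). \tag{7}$$
For fixed $S,x,e$, the variables $\exp(p_j^2/4)$ and $\exp(r_j^2/4)$ have mean at most $\sqrt2/\kappa$. A Chernoff bound, followed by a union bound over $S$ and over $\frac14$-nets of the two spheres, gives (7).

Admissibility changes the vectors $(p_j)$ and $(r_j)$ by squared norm at most $\alpha^3h$. At most $\alpha h$ indices with $|p_j|>\alpha$ can therefore change activation. So the set $S$ of indices that are clipped or change activation has size at most $C\alpha h$.

By (7), this set contributes at most $C\alpha\ell h$ to the first claimed bound. Outside $S$, Cauchy–Schwarz and (7) for all indices bound the contribution by $C\alpha^{3/2}h$. The same case of (7) gives $\|g\|^2\le Ch$. □

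### A.3 Proof of Theorem 1

Work on the event of Lemma A.2. Part (b) and (2) give $\operatorname{res}(\nu)\le C\alpha\ell|\nu|$. Since $\sum_j|\psi_z(\theta_j)|\le\|g(\theta,z)\|^2$, they also give $\operatorname{res}(0)\le C|\nu|$. Therefore
$$\operatorname{res}(\hat\nu)\le C\alpha\ell|\nu|. \tag{8}$$
The rest of the proof uses only this property of $\hat\nu$.

**The measure.** Put $\xi=\hat\nu-\nu$ and $M=|\hat\nu|+|\nu|$. The two residual bounds and Lemma A.2(b) give
$$P_h\Big|\int\bar\psi_z\,d\xi\Big|\le C\alpha\ell M.$$
The function inside is bounded by $4\ell M$, so its empirical second moment is at most $C\varepsilon^2M^2$. Lemma A.2(a) yields $\Psi[\xi]\le C\varepsilon^2M^2$.

Since $\Psi\succeq1/8$, we obtain $\big||\hat\nu|-|\nu|\big|\le C\varepsilon M$. For small $c$ this forces $M\le3|\nu|$. Thus
$$\Psi[\xi]\le C\varepsilon^2|\nu|^2, \tag{9}$$
and Lemma A.1(a) proves part (b).

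**The Fisher matrix.** Write $K\lesssim K'$ if $K[\xi']\le CK'[\xi']+C\varepsilon^2|\xi'|^2$ for all finitely supported signed $\xi'$.

This relation survives multiplication by a positive semidefinite kernel $B$ with bounded diagonal. To see this, take a centered Gaussian vector $\Gamma$ with covariance $B$ on the support of $\xi'$. Then $(KB)[\xi']$ is the mean of $K[\Gamma\xi']$, and the mean of $|\Gamma\xi'|^2$ is at most $C|\xi'|^2$.

Define
$$\Theta_h=\frac{\langle\bar g(z),\bar g(z')\rangle}h=\rho\,P_h(\bar\phi^1_z\bar\phi^1_{z'})+\langle e,e'\rangle P_h(\bar\phi^2_z\bar\phi^2_{z'}),\qquad \Theta=\langle e,e'\rangle(\rho k_0+k_1).$$
Both kernels are positive semidefinite with bounded diagonals. Lemma A.2(a) and the multiplication rule give $\Theta_h\lesssim\Theta$. Two more applications of the rule, followed by Lemma A.1, give
$$\Theta_h^2\lesssim\Theta\,\Theta_h\lesssim\Theta^2\preceq C\langle e,e'\rangle^2k_0\preceq C\Psi.$$
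By (9),
$$\Big\|\int\bar g\bar g^\top d\xi\Big\|_F=h\,\Theta_h^2[\xi]^{1/2}\le C\varepsilon h|\nu|.$$
By Lemma A.2(b), replacing $\bar g$ by $g(\theta^0,\cdot)$ under $\hat\nu$, and by $g(\theta^t,\cdot)$ under $\nu$, costs at most $C\varepsilon h|\nu|$.

Finally, Lemma A.2(a) with $\phi=\phi^2$ and a single atom gives $\|\bar g(z)\|^2\ge ch$. Hence $\operatorname{tr}F\ge ch|\nu|$, which proves part (a). □

## B Proofs for Fusion

### B.1 Uniform linearization

Put $n=n_L$, $\omega=\tau^{-8}$ and $\beta=\omega^{1/4}=\tau^{-2}$. The assumption $\alpha\le c$ makes $\tau$ large. Let $\mathcal N$ be the convex set of weights within $2\omega\sqrt n$ of $\theta^\circ$, layer by layer, in operator norm. By (4), it contains $\mathcal B_{3R}$.

For a unit vector $e\in\mathbb R^m$, backpropagation computes
$$v^{L+1}=e,\qquad p^l=\sqrt{2/n_l}\,(W^{l+1})^\top v^{l+1},\qquad v^l=M^lp^l,$$
where $M^l$ is the diagonal activation mask. The layer-$l$ component of $J_\theta(x)^\top e$ is $v^l(x^{l-1})^\top$.

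With $\rho_0=\rho$ and $\rho_l=2k_1(\rho_{l-1})$, the limiting tangent kernel is
$$N_L(\rho)=\sum_{l=1}^{L+1}\rho_{l-1}\prod_{i=l}^L2k_0(\rho_{i-1}).$$
Its Maclaurin coefficients are nonnegative. Chen & Xu (2021, Section 3.2) prove that its $i$th coefficient is $O_L(i^{-3/2})$. Lemma A.1(b) therefore gives
$$N_L^2\preceq Ck_0\quad\text{on }\mathcal X. \tag{10}$$

The next lemma adapts arguments of Allen-Zhu et al. (2019) and Arora et al. (2019).

**Lemma B.1 (Uniform Jacobian estimates).** *Let $J=J_{\theta^\circ}$. With probability at least $1-C/n$, all $\theta\in\mathcal N$, $x,x'\in\mathcal X$ and unit $e$ satisfy*
$$\|J_\theta(x)-J(x)\|_2+\|J(x)J(x')^\top-N_L(\rho)I\|_2+\big|\|v^2(\theta,x,e)\|^2-1\big|\le C\beta,$$
*where $v^2$ is the backpropagated vector at layer two.*

*Proof.* First fix $(x,e)$ and $(x',e')$, and work at $\theta^\circ$. Each estimate below fails with probability at most $C\exp(-c\omega^2n)$. Gaussian norm bounds give $\|W^1\|_2\le3\sqrt h$ and $\|W^{l+1}\|_2\le3\sqrt{n_l}$, so all $\|v^l\|$ are bounded.

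*Forward pass.* Given the previous layer, the pairs $(u_j^l,u_j'^l)$ are independent centered Gaussians. The function $k_1$ is Lipschitz and $k_0$ is $\frac12$-Hölder. Bernstein's inequality and induction give three estimates:

- The Gram matrix of $x^l,x'^l$ has diagonal entries $1+O(\omega)$ and off-diagonal entry $\rho_l+O(\omega)$.
- We have $\operatorname{tr}(M^lM'^l)/n_l=k_0(\rho_{l-1})+O(\sqrt\omega)$.
- At most $C\omega^{2/3}n_l$ indices have $|u_j^l|\le\omega^{2/3}$.

*Backward pass.* Let $\Pi_l$ project onto $\operatorname{span}(x^l,x'^l)$. Let $\mathcal G$ be generated by $W^1$ and all $W^{l+1}\Pi_l$. Gaussian conditioning gives
$$W^{l+1}=W^{l+1}\Pi_l+\widetilde W^{l+1}(I-\Pi_l),$$
with standard Gaussian matrices $\widetilde W^{l+1}$ independent of $\mathcal G$ and of each other.

Put $\tilde p^l=\sqrt{2/n_l}(\widetilde W^{l+1})^\top v^{l+1}$. Given $\mathcal G$ and the later matrices, it has independent Gaussian coordinates of variance $O(1/n_l)$. Its inner product with any given bounded $\mathcal G$-measurable vector is thus $O(\omega)$.

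We claim that $\|p^l-\tilde p^l\|\le C\omega$, by downward induction on $l$. The difference lies in the range of $\Pi_l$. It suffices to bound $\langle y,p^l\rangle$ for $y$ in an orthonormal basis of that range. For $l=L$, use $\|W^{L+1}y\|\le\sqrt m+\omega\sqrt n\le2\omega\sqrt n$. For $l<L$,
$$\langle y,p^l\rangle=\big\langle\sqrt{2/n_l}\,M^{l+1}W^{l+1}y,\ p^{l+1}\big\rangle.$$
The first vector is bounded and $\mathcal G$-measurable. Replacing $p^{l+1}$ by $\tilde p^{l+1}$ gives the bound $O(\omega)$ and proves the claim.

Bernstein's inequality for $\tilde p^l$ and $\tilde p'^l$ now yields
$$\langle v^l,v'^l\rangle=2k_0(\rho_{l-1})\langle v^{l+1},v'^{l+1}\rangle+O(\sqrt\omega).$$
Consequently $e^\top J(x)J(x')^\top e'=N_L(\rho)\langle e,e'\rangle+O(\beta)$ and $\|v^2\|^2=1+O(\beta)$.

A union bound over coordinate sets of size $C\omega^{2/3}n_l$ shows that $p^l$ has squared norm at most $C\omega^{2/3}\log(1/\omega)\le C\beta^2$ on every such set.

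*Uniformity.* Take a $1/h$-net of the pairs $(x,e)$, of size at most $(3h)^{d+m}$. By (4), the preceding estimates hold for all pairs of net points, except with probability $C\exp(-c\omega^2n)\le C/n$.

Compare any $(\theta,x,e)$ with $\theta^\circ$ at a nearest net point. The operator norm bounds give, inductively, $\|\Delta u^l\|\le C\omega\sqrt n$ and $\|\Delta x^l\|\le C\omega$. Together with the third forward estimate, this shows that at most $C\omega^{2/3}n_l$ activations change in layer $l$.

The bound on small coordinate sets then gives $\|\Delta v^l\|\le C\|\Delta v^{l+1}\|+C\beta$. Hence $v^2$ and $J^\top e$ change by $O(\beta)$. Applying this comparison at both $\theta$ and $\theta^\circ$ proves the lemma. □

Along a parameter segment, the network is piecewise polynomial, and backpropagation gives its derivative on each piece. Integrating gives
$$\|f_\theta(x)-f_{\theta'}(x)-J(x)(\theta-\theta')\|\le C\beta\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal N). \tag{11}$$

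### B.2 Proof of Theorem 2

Work on the events of Lemma B.1 and of Theorem 1 for the block $(W^1,W^2)$. Condition (4) supplies the width required by Theorem 1, and all weights in $\mathcal N$ are admissible. We may assume $T\ge Ch\tau^5$, since otherwise there is nothing to prove.

**Step 1: the trajectory.** Let $H=\int J^\top J\,d\mu$, so that $0\preceq\eta H\preceq I$. Stop all martingales below at the first time that $\|\theta_t-\theta^\star\|>2R$.

Before that time, the stochastic gradient has conditional second moment $O(R^2)$. By (11), its conditional mean is $H(\theta_t-\theta^\star)+O(\beta R)$. Let $Z_t$ be its centered part. Up to and including the stopping time,
$$\theta_t-\theta^\star=(I-\eta H)^t(\theta_0-\theta^\star)-\eta\sum_{s<t}(I-\eta H)^{t-1-s}Z_s+O(\tau\beta R).$$

By Doob's inequality, $\max_t\|\sum_{s<t}Z_s\|\le cRT\tau^{-5/2}$, except with probability $C\tau^5/T$. Summation by parts bounds the weighted sum by $1+\tau\|H\|_2$ times this maximum. The last two terms of the display therefore have total norm at most $R/\sqrt\tau$. In particular, the process never stops.

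For $0\le\lambda\le1/\eta$, both $\lambda(1-\eta\lambda)^{2T}$ and $T^{-1}\sum_{t<T}\lambda(1-\eta\lambda)^{2t}$ are at most $1/\tau$. Together with (11), this gives
$$\mathcal L(\theta_T)+\frac1T\sum_{t<T}\mathcal L(\theta_t)\le CR^2/\tau. \tag{12}$$

**Step 2: the training measure.** Let $r_{t,s}$ be the residual of example $s$ in batch $t$. Its loss gradient with respect to the block output $W^2(W^1x)_+$ is $\sqrt{2/h}\,\|r_{t,s}\|\,v^2$, where $v^2$ is backpropagated from the direction of $r_{t,s}$.

Form $\nu$ as in (1), with one atom per example and step size $\eta/b$. Put $U=2\eta^2T/(bh)$. By Lemma B.1, the input marginal of $\nu/U$ is
$$\frac1{bT}\sum_{t,s}(1+O(\beta))\,\|r_{t,s}\|^2\,\delta_{x_{t,s}}.$$

Let $\Phi$ be a feature map of $k_0$. Given the past, $\|r_{t,s}\|^2\Phi(x_{t,s})$ has second moment $O(R^4)$, and its mean is within $\mathcal L(\theta_t)$ of $\sigma^2\int\Phi\,d\mu$. By Chebyshev's inequality, the average of the centered terms has norm at most $R^2/\tau$, except with probability $C\tau^2/T$.

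Since $k_0\succeq1/4$, this also controls the total mass. Using (12), we obtain
$$k_0[\nu/U-\sigma^2\mu]^{1/2}\le CR^2/\tau,\qquad \sigma^2/2\le|\nu|/U\le2\sigma^2. \tag{13}$$

**Step 3: minibatch cross terms.** For parameter vectors $G,G'$, put
$$Q_j(G,G')=\langle G_{w_j},G'_{w_j}\rangle-\langle G_{a_j},G'_{a_j}\rangle.$$
Then $\sum_j|Q_j(G,G')|\le\|G\|\|G'\|$. With per-example gradients $G_{t,s}$, the error in (2) is $(\eta/b)^2\sum_tX_{t,j}$, where
$$X_{t,j}=\sum_{s\ne s'}Q_j(G_{t,s},G_{t,s'}).$$

The examples in a batch are independent, and their mean gradient has squared norm at most $C\mathcal L(\theta_t)$. The conditional mean of $X_t\in\mathbb R^h$ therefore has $\ell_1$ norm at most $Cb^2\mathcal L(\theta_t)$. Its conditional second moment is $O(b^4R^4)$.

Use (12), Chebyshev's inequality and $\|\cdot\|_1\le\sqrt h\|\cdot\|_2$. Except with probability $Ch\tau^2/T$,
$$\Big\|\sum_tX_t\Big\|_1\le Cb^2TR^2/\tau.$$
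The mean absolute error in (2) is then at most $CUbR^2/\tau$. By (13), this is at most $\alpha|\nu|$ when $C_1$ is large.

Theorem 1(b) now applies. With (13), it gives $k_0[\hat\nu/U-\sigma^2\mu]^{1/2}\le C\varepsilon\sigma^2$. The mass of $\hat\nu/U$ is thus $\sigma^2(1+O(\varepsilon))$, and normalizing gives
$$k_0[\hat\mu-\mu]^{1/2}\le C\varepsilon. \tag{14}$$

**Step 4: curvature across all layers.** Put $\xi=\hat\mu-\mu$. Let $\Phi_L$ be a feature map of $N_L$, and set $V(x)=\Phi_L(x)^\top\otimes I_m$. Then $V(x)V(x')^\top=N_L(\rho)I$.

For any bounded family of operators $B(x)$ into $\mathbb R^m$, expanding the square on a unit vector and using Lemma B.1 gives
$$\Big\|\int J^\top B\,d\xi\Big\|_2^2\le\Big\|\int V^\top B\,d\xi\Big\|_2^2+C\beta.$$
Apply this with $B=J$, take adjoints, and apply it again with $B=V$. Since $\int V^\top V\,d\xi=(\int\Phi_L\Phi_L^\top d\xi)\otimes I_m$, equations (10) and (14) give
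$$\Big\|\int J^\top J\,d\xi\Big\|_2^2\le N_L^2[\xi]+C\beta\le C\varepsilon^2.$$
Hence $\|\hat H-H\|_2\le C\varepsilon$.

For $\theta\in\mathcal B_R$, we have $\|\theta-\theta_T\|\le4R$. By (11) and then (12),
$$\hat{\mathcal L}(\theta)=\int\|f_\theta-f_{\theta_T}\|^2d\mu+O(R^2\varepsilon)=\mathcal L(\theta)+O(R^2\varepsilon+R^2/\sqrt\tau).$$
Since $\tau^{-1/2}\le\varepsilon$, this proves (a). Part (b) follows from a union bound and the minimality of $\hat\theta$. □

## C Polynomial-Time Recovery

We prove Proposition 1. The construction is homogeneous in $q$, so normalize $|\nu|=1$. Reducing dimension through a second moment follows the approach of Diakonikolas et al. (2020) to learning positive ReLU combinations.

**Second moments.** Put $f=\int\bar\psi_z\,d\nu$. Lemma A.2(b) gives $P_h|q-f|\le C\alpha\ell$, and $|f|\le4\ell$. By Markov's inequality, trimming ensures that $|\tilde q_j|\le C\ell$ and $P_h|\tilde q-f|\le C\alpha\ell$.

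For a unit vector $v$, let $\chi_v=(1-(w\cdot v)^2)\mathbf 1\{|w\cdot v|\le\Lambda\}$. The proof of Lemma A.2(b) also gives
$$\frac1h\sum_j\big|1-(w_j^0\cdot v)^2-\chi_v(\theta_j^\circ)\big|\le C\alpha\ell.$$
The quadratic form of the estimator in (5) at $v$ is therefore $P_h(f\chi_v)+O(\alpha\ell^2)$.

The functions $\bar\psi_z\chi_v$ are bounded by $C\ell^2$. By the same sign count as before, their level sets have $\log\Pi\le CD\log h$. Integrating (6) over levels lets us replace $P_h$ by $\mathbb E$, uniformly, at cost $C\sqrt\alpha\,\ell^2$. Removing the clipping costs $O(\alpha)$, and (3) proves (5).

The same argument shows that $h^{-1}\sum_j\tilde q_j(a_j^0a_j^{0\top}-I)$ estimates $\int ee^\top d\nu$ to the same accuracy.

**Dimension reduction.** Let $N=\lfloor1/(\sqrt\alpha\,\ell^2)\rfloor$ and write $x=(s,1)/\sqrt2$. We now have an estimate of the trace-one matrix $S=\int ss^\top d\nu$ with operator error $C/N$. Let $V$ and $V'$ be spanned by its leading $N$ and $2N$ eigenvectors. By Weyl's inequality, the compression of $S$ to $V^\perp$ has norm at most $C/N$.

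Define $\tilde\nu$ by replacing $s$ with $P_Vs+\|s-P_Vs\|\,u$, where $u$ is uniform among the last $N$ of these $2N$ eigenvectors. Treat $e$ in the same way. A variable of dimension at most $2N$ is left unchanged.

For independent draws from either $\nu$ or $\tilde\nu$, the inner product of the components in $V^\perp$ has mean square at most $C/N$. The retained components have the same law under both measures. By Hölder continuity, each of the three double integrals in $\Psi[\nu-\tilde\nu]$ is within $CN^{-1/4}$ of the same number. Hence
$$\Psi[\nu-\tilde\nu]\le CN^{-1/4}.$$
This remains true after rounding $\tilde\nu$ to $1/N$-nets of the unit sphere in $V'$ and of the corresponding sphere for $e$. Lemma A.2 then gives $\operatorname{res}(\tilde\nu)\le CN^{-1/8}$.

**The linear program.** Minimize the residual over nonnegative measures on the product of these nets. The product has $e^{O(N\log N)}\le e^{C/\sqrt\alpha}$ points.

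The minimizer satisfies (8) with $\alpha$ replaced by $N^{-1/8}$. Appendix A.3, applied at this larger value, gives accuracy $CN^{-1/16}\log N\le C\alpha^{1/33}$. Appendix B uses the fit only through Theorem 1(b), so its conclusion holds with this accuracy too. □

## D Proofs for the Limits of Identification

### D.1 Proof of Proposition 2

We use the quotient-space packing argument of Foucart et al. (2010). Let $\mathcal K$ consist of the finitely supported signed measures that annihilate the $h$ functions and the constants. The quotient of the total-variation space by $\mathcal K$ has dimension at most $h+1$. Its unit ball contains at most $(1+2h)^{h+1}$ points at mutual distance greater than $1/h$.

Take $r=\lceil Ch\log h/d\rceil$, which is at most $d/2$. There are $e^{crd}$ rank-$r$ projectors in $\mathbb R^d$ at mutual Frobenius distance at least $c\sqrt r$ (Pajor, 1998). For each one, let $s$ be uniform on an orthonormal basis of its range. The resulting measures on $\mathcal X$ have second moments at mutual distance at least $c/\sqrt r$.

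For large $C$, two of these measures are within $1/h$ in the quotient. Their difference is $\xi_0+\xi_1$, with $\xi_0\in\mathcal K$ and $|\xi_1|\le2/h$. Thus $|\xi_0|\le4$ and
$$\Big\|\int xx^\top d\xi_0\Big\|_F\ge\frac c{\sqrt r}-\frac2h\ge c'\sqrt{\frac d{h\log h}}.$$
The normalized positive and negative parts of $\xi_0$ are the required measures. □

### D.2 Proof of Proposition 3

Fix a unit vector $s$, and put $x_\pm=(\pm s,1)/\sqrt2$ and $\varphi_\pm=J_{\theta_0}(x_\pm)^\top$. We have $N_L(1)=L+1$ and $0\le N_L(0)\le L$. By Lemma B.1, the Gram matrix of $\varphi_+,\varphi_-$ has eigenvalues in $[1/2,C]$. All output offsets in $[0,1]^2$ at these two inputs are therefore attainable in $\mathcal B_R$.

The first task has teacher $f_{\theta_0}$ and puts mass $p\in\{1/4,3/4\}$ on $x_+$, with the rest on $x_-$. The second task is uniform on $x_\pm$, with teacher offset $1$ at both points. Only the first checkpoint depends on $p$.

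**The two checkpoint laws overlap.** The first task vector stays in the plane spanned by $\varphi_\pm$. Given the input sequence, it is a centered Gaussian whose covariance satisfies
$$\Sigma_{t+1}=M_t\Sigma_tM_t+\eta^2\sigma^2\varphi_t\varphi_t^\top,\qquad M_t=I-\eta\varphi_t\varphi_t^\top,\qquad \Sigma_0=0.$$
Since $\eta\|\varphi_t\|^2\le1$,
$$\eta\varphi_t\varphi_t^\top\preceq I-M_t^2\preceq2\eta\varphi_t\varphi_t^\top.$$
Put $\Pi=M_{T-1}\cdots M_0$ and $v=\eta\sigma^2$. Telescoping gives
$$\tfrac v2(I-\Pi\Pi^\top)\preceq\Sigma_T\preceq vI.$$

On the plane, $\mathbb E\varphi_t\varphi_t^\top\succeq I/8$, so $\mathbb E\|\Pi\|_F^2\le2e^{-\tau/8}$. With probability at least $1/2$, we therefore have $vI/4\preceq\Sigma_T\preceq vI$. On that event, the conditional density is at least one quarter of the density of $N(0,vI/4)$. For both values of $p$, the law of the task vector thus dominates $\frac18N(0,vI/4)$.

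**The two optimal merges differ.** The jointly optimal offset at $x_+$ is $u_p=1/(2p+1)$, which equals $2/3$ or $2/5$. A merge with offset $u$ exceeds the optimal risk by at least $\frac38(u-u_p)^2$. For every $u$, the two excesses sum to at least
$$\frac38\cdot\frac12\cdot\Big(\frac4{15}\Big)^2=\frac1{75}.$$
Integrating over the common component shows that the two expected excesses sum to at least $1/600$. One of them is at least $1/1200$. □
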